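# Exact and Accurate Mini-batch Transport Losses via Partial Transportation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch optimal transport (m-OT) and its partial version (m-POT) are in general not minimized at the data distribution $\mu$. Subtracting a tangent from m-OT repairs the minimizer, but the resulting loss can be unrelated to the transport cost at every batch size. We show that partial transportation resolves this conflict.

On any compact metric space of diameter $\Delta$, and for any batch size $m\ge2$, we construct a convex, nonnegative mini-batch loss that vanishes at $\mu$ and is uniformly within $3b_m(\mu)+\Delta/m$ of $W_1(\mu,\cdot)$. Here $b_m(\mu)$ is the uniform error of m-OT itself. Conversely, for every $\mu$ and $K\ge1$, any mini-batch loss that is $K/m$-Lipschitz in each model sample has error at least $b_m(\mu)/(16K)$.

For $W_p^p$ on $[0,1]^d$, with $p\in\{1,2\}$ and $d>2p$, we determine the order of the worst-case error of debiased m-POT for every number of transported pairs. The best fraction $s$ satisfies $1-s\asymp m^{-p/(d+2p)}$. A local, data-driven choice of the fraction improves the error to $O(m^{-p/d})$, the rate of m-OT.

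## 1. Introduction

When optimal transport (OT) serves as a training loss, it is usually computed between small random batches and then averaged (Genevay et al., 2018; Fatras et al., 2020). Two batches from the same distribution do not coincide, so the resulting loss, m-OT, charges for moving mass that is already in the right place. Nguyen et al. (2022) call the pairs created in this way *misspecified mappings*. Their method, m-POT, transports only a fraction $s$ of each batch. They observe that the best $s$ grows with the batch size, and they leave its adaptive choice open. Their theory shows that m-POT concentrates around its expectation, but not whether this expectation is a good loss.

We ask three things of a loss $D(\mu,\nu)$ between data $\mu$ and a model $\nu$.

- It should be **exact**: $D\ge0$ and $D(\mu,\mu)=0$. We call it *definite* if it vanishes only at $\nu=\mu$.
- It should be **convex** in $\nu$.
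- It should be **accurate**, that is, close to $\mathrm{OT}(\mu,\nu)$ uniformly in $\nu$.

m-OT is accurate but not exact. The energy distance is exact and convex, but it does not approximate OT. The same holds for m-OT with its tangent removed (Example 1). This paper obtains all three properties together and determines the accuracy that is possible.

**Contributions.** All results concern compact spaces, continuous symmetric costs and i.i.d. batches of size $m\ge2$.

1. For every metric cost, we construct an exact convex loss whose uniform error at each $\mu$ is at most three times that of m-OT, plus $\Delta/m$ (Theorem 1). At no $\mu$ can a mini-batch loss with bounded gradients beat m-OT by more than a constant factor (Theorem 2). The constants do not depend on the space.

2. For general costs, we bound the error of debiased m-POT by $1-s$ and the slope of the partial transport cost between two data batches (Theorem 3). We bound this slope by covering numbers alone. The same bound shows when m-POT between two data batches has no costly mapping at all (Theorem 4).

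3. We deduce the optimal order of $1-s$ for $W_1$ on the cube with $d\ge3$, and for $W_2^2$ with $d\ge5$ (Corollary 1). We also give a rule for choosing $s$ from data (Proposition 2).

4. We let the fraction vary over a hierarchy of cells. In the same two Euclidean settings, this gives a definite convex loss with the worst-case rate of m-OT (Theorem 5).

**Organization.** Section 2 reviews mini-batch transport and the tangent correction. Section 3 states the main results, Section 4 applies them to generative modeling, and Section 5 discusses limitations. The proofs are in the Appendices.

**Notation.** $\mathcal X$ is a compact metric space. The cost $c\ge0$ is continuous and symmetric, with $c(x,x)=0$. We write $\Delta(Q)=\sup_{x,y\in Q}c(x,y)$ and $\Delta=\Delta(\mathcal X)>0$. The cost is *metric* if it is the distance of $\mathcal X$. It is *Euclidean* if $\mathcal X\subset\mathbb R^d$ and $c=\|x-y\|^p$ with $p\ge1$.

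The batches $X,X',X''\sim\mu^{\otimes m}$ and $Y\sim\nu^{\otimes m}$ are independent; for a finite dataset this means sampling with replacement. $P_X$ is the empirical measure of $X$, and $X[y]=(y,x_2,\dots,x_m)$. Fractions always have the form $s=1-r/m$ with $r\in\{0,\dots,m-1\}$.

## 2. Background

### 2.1 Mini-batch Optimal Transport and Its Partial Version

A *mini-batch loss* is the expectation of a function $\ell$ of one model batch $Y$ and of finitely many data batches.

**Definition 1** (m-OT and m-POT). Let $\gamma_k(X,Y)$ be the least cost of a matching of $k$ pairs between $X$ and $Y$. Then
$$L^s(\mu,\nu)=\tfrac1m\,\mathbb E\,\gamma_{sm}(X,Y),\qquad b_m(\mu)=L^1(\mu,\mu).$$

By integrality of the matching polytope, $L^s$ is the population m-POT of Nguyen et al. (2022), and $L^1$ is m-OT. The averaged plan of m-OT is a coupling, so $L^1\ge\mathrm{OT}$. For a metric cost, couple $Y$ with a data batch through an optimal plan. The triangle inequality gives
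$$0\le L^1(\mu,\nu)-W_1(\mu,\nu)\le b_m(\mu).\tag{1}$$
The upper bound is attained at $\nu=\mu$, so $b_m(\mu)$ is exactly the uniform error of m-OT.

On $[0,1]^d$, with $p\in\{1,2\}$ and $d>2p$, it is known that
$$\sup_{\mu,\nu}\big(L^1(\mu,\nu)-W_p^p(\mu,\nu)\big)\asymp m^{-p/d}.\tag{2}$$
The upper bound is in Fournier and Guillin (2015) for $p=1$ and in Chizat et al. (2020) for $p=2$. The uniform distribution gives the lower bound.

### 2.2 The Tangent Correction

We need a form of partial transport in which the untransported mass can be localized.

**Definition 2** (Allowance). An *allowance* $\mathcal Q$ is a finite list of nonempty Borel sets. It may depend measurably on $X$, but not on $Y$. Each entry $Q$ permits one pair $(x,y)$ with $x\in Q$ to be charged
$$g_Q(y)=\Big(\sup_{x'\in Q}c(x',y)-\Delta(Q)\Big)_+$$
in place of $c(x,y)$. Let $H_{\mathcal Q}(X,Y)$ be the least total charge of a perfect matching, and let $L_{\mathcal Q}(\mu,\nu)=\frac1m\mathbb E H_{\mathcal Q}(X,Y)$.

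An entry $Q$ makes one pair inside $Q$ free, and it never saves more than $\Delta(Q)$. The list of $r$ copies of $\mathcal X$ gives $H_{\mathcal Q}=\gamma_{m-r}$, which is m-POT.

Put $\varphi(y)=\mathbb E H_{\mathcal Q}(X,X'[y])$. The *debiased loss* is
$$D_{\mathcal Q}(\mu,\nu)=L_{\mathcal Q}(\mu,\nu)-L_{\mathcal Q}(\mu,\mu)-\int\varphi\,d(\nu-\mu).\tag{3}$$
It is the mini-batch loss given by
$$\ell=\frac1m\Big[H_{\mathcal Q}(X,Y)-\sum_{j=1}^mH_{\mathcal Q}(X,X'[y_j])+(m-1)H_{\mathcal Q}(X,X')\Big].\tag{4}$$
For m-POT we denote it by $D^s$.

**Proposition 1.** *For every allowance, $D_{\mathcal Q}$ is exact and convex. If the cost is Euclidean and $s<1$, then $D^s$ is definite.*

We use this proposition as a tool. Its convexity part adapts the concavity of matroid rank and gross substitutes valuations under independent sampling (Dughmi, 2011; Dughmi et al., 2016), through the tree structure described by Hirai and Murota (2004). Formula (3) is then a Bregman divergence. The proof is in Appendix A.

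The proposition says nothing about accuracy, and for full transport accuracy fails.

**Example 1.** Let $c=\|x-y\|^2$, and let $\mu$ be supported in a subspace $V$ with orthogonal projection $\Pi$. For $x\in V$ we have $c(x,y)=\|x-\Pi y\|^2+\mathrm{dist}(y,V)^2$. The second term adds to $L^1$ a linear function of $\nu$, which (3) removes. Hence, for every $m$, $D^1(\mu,\nu)=0$ whenever $\nu$ is a translate of $\mu$ orthogonal to $V$, however distant.

Omitting the correction does not work either. On two points, $L^s$ is a symmetric polynomial $f(\alpha,\beta)$ in the two weights. If $\beta=\alpha$ were always a minimizer, then $f(\alpha,\alpha)$ would be constant. But it is zero at $\alpha=0$ and positive on $(0,1)$.

**Related methods.** Bellemare et al. (2017) showed that sample Wasserstein losses have wrong minimizers, and asked for an unbiased procedure that minimizes the Wasserstein distance. The Sinkhorn divergence is exact and convex (Feydy et al., 2019), but that result concerns the full measures and not batch averages. Salimans et al. (2018) and Fatras et al. (2021) subtract self-transport terms from m-OT, and the latter report that the result can be negative.

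Boïté et al. (2026) and Jeon (2026) give rates for uncorrected m-OT in the semidiscrete case. Rates for empirical incomplete transport are in del Barrio and Matrán (2013). Niles-Weed and Rigollet (2022) bound the worst-case risk of arbitrary estimators of $W_p$ from below, up to logarithms. Theorem 2 below bounds the bias of Lipschitz estimators, at each $\mu$ and up to a constant.

## 3. Debiased Mini-batch Partial Optimal Transport

### 3.1 Optimal Accuracy for Metric Costs

Let $c$ be metric and write $H=\gamma_m$. Two data batches define the score
$$a(y)=\tfrac12H(X,X'[y])+\tfrac12H(X'[x_1],X[y])-H(X,X'[x_1]).$$
Its mean is the function $\varphi$ of m-OT, up to a constant. We will see that it is also nonnegative, and small on average over the data. So the tangent correction removes an outlier score. We restore this score in a form that forgives one outlier.

For $t\ge0$, let
$$A_t=\#\{i\le m-1:a(x''_i)>t\},\qquad B_t=\#\{j\le m:a(y_j)>t\}.$$
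Put $\psi(z)=(z-1)_++(-z)_+$. Then $\psi(B_t-A_t)$ is a partial transport cost. It is the least number of pairs that cross the level $t$ when $m-1$ data points are matched into the $m$ model points.

**Definition 3.** Let
$$\ell^\circ=\frac1m\Big[H(X,Y)-\sum_{j=1}^ma(y_j)+\int_0^\Delta\psi(B_t-A_t)\,dt\Big],$$
and let $D^\circ(\mu,\nu)=\mathbb E_{Y\sim\nu^{\otimes m}}\ell^\circ-\mathbb E_{Y\sim\mu^{\otimes m}}\ell^\circ$.

The subtracted term does not depend on the model. It can be estimated with a fourth data batch.

**Theorem 1.** *Let $c$ be metric and $m\ge2$. Then $D^\circ$ is exact and convex, and $\ell^\circ$ is $3/m$-Lipschitz in each $y_j$. For all $\mu$ and $\nu$,*
$$-3b_m(\mu)-\frac\Delta m\ \le\ D^\circ(\mu,\nu)-W_1(\mu,\nu)\ \le\ 2b_m(\mu).$$
*If the metric is Euclidean, $D^\circ$ is definite.*

The next theorem shows that this accuracy is optimal up to a constant factor and the term $\Delta/m$. It assumes neither exactness nor convexity, and it allows the loss to know $\mu$ completely.

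**Theorem 2.** *Let $c$ be metric, $m\ge2$ and $K\ge1$. Let $h:\mathcal X^m\to\mathbb R$ be $K/m$-Lipschitz in each argument. Then for every $\mu$,*
$$\sup_\nu\Big|\int h\,d\nu^{\otimes m}-W_1(\mu,\nu)\Big|\ \ge\ \frac{b_m(\mu)}{16K}.$$

To apply it to a mini-batch loss, integrate out the data batches. Both m-OT and m-POT have $K=1$. The two theorems are proved in Appendix B.

### 3.2 The Fraction of Masses

We return to general costs and to m-POT itself. For $1\le r\le m$ let
$$\lambda_r=\gamma_{m-r+1}(X,X')-\gamma_{m-r}(X,X'),\qquad \Lambda_r(\mu)=\mathbb E\lambda_r .$$
Thus $\Lambda_r(\mu)$ is the slope of $s\mapsto L^s(\mu,\mu)$ to the right of $s=1-r/m$.

**Theorem 3.** *Let $s=1-r/m$ with $1\le r\le m-1$.*

*(a) For all $\mu$ and $\nu$,*
$$|D^s(\mu,\nu)-L^1(\mu,\nu)|\le(1-s)\Delta+2\Lambda_r(\mu).$$
*Moreover, $\Lambda_r(\mu)\le b_m(\mu)/(1-s)$.*

*(b) Suppose that $c(x,z)\ge\Delta'\ge\Delta(\operatorname{supp}\mu)$ for some $z$ and all $x\in\operatorname{supp}\mu$. Then*
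$$\mathrm{OT}(\mu,\delta_z)-D^s(\mu,\delta_z)\ge\tfrac12\big[(1-s)\Delta'+\Lambda_r(\mu)\big].$$

**Theorem 4.** *Let $s=1-r/m$ with $1\le r\le m-1$. Suppose that $\operatorname{supp}\mu$ is partitioned into $N$ Borel sets $Q$ with $\Delta(Q)\le t$. Then*
$$\mathbb P(\lambda_r>t)\le\frac{4N}{m(1-s)^2}.$$
*When $\lambda_r\le t$, no optimal partial plan between $X$ and $X'$ contains a mapping of cost greater than $t$.*

For aligned distributions, this confirms the motivation of Nguyen et al. (2022). Once $1-s\gg\sqrt{N/m}$, mappings of cost above $t$ are absent with high probability. A counting argument only shows that *some* partial matching avoids them. The theorem shows that the cost-minimizing one does.

**Corollary 1.** *Let $\mathcal X=[0,1]^d$ and $c=\|x-y\|^p$, with $p\in\{1,2\}$ and $d>2p$. For every $s\in\{1/m,\dots,1\}$,*
$$\sup_{\mu,\nu}|D^s(\mu,\nu)-W_p^p(\mu,\nu)|\ \asymp\ (1-s)+\min\Big\{1,\big(m(1-s)^2\big)^{-p/d}\Big\},$$
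*with constants depending only on $d$ and $p$.*

In this setting, debiased m-POT converges uniformly to OT if and only if $m^{-1/2}\ll1-s\ll1$. The best choice is $1-s\asymp m^{-p/(d+2p)}$, and the error is then of the same order.

**Choosing $s$ from data.** Theorem 3 suggests minimizing $e(r)=\Delta r/m+\Lambda_r(\mu)$. Before training, compute the $\lambda_r$ on one pair of data batches, and set
$$R=\min\{r\ge1:\lambda_r\le\Delta r/m\},\qquad \hat r=\min\big\{m-1,\ R+\lceil2\sqrt{m\log m}\,\rceil\big\}.$$

**Proposition 2.** *For every $\mu$, with probability at least $1-2/m$,*
$$e(\hat r)\le2\min_{1\le r\le m-1}e(r)+8\Delta\sqrt{\frac{\log m}m}.$$

The results of this subsection are proved in Appendix C.

### 3.3 Local Fractions

By Corollary 1, no single fraction attains the rate (2) over all $\mu$. The construction of Section 3.1 uses the triangle inequality, so it does not cover $W_2^2$. We now close this gap.

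Let $\mathcal T$ be a finite binary tree of nonempty Borel cells. Its root is $\mathcal X$, and each internal cell is the disjoint union of its two children. Let $N_Q$ be the number of points of $X$ in $Q$.

**Definition 4** (Square-root rule). Let the allowance $\mathcal Q$ contain:

- $N_Q$ copies of each leaf $Q$;
- $\lceil6\sqrt{N_Q}\,\rceil$ copies of each internal cell $Q$;
- $\lceil8\sqrt{m\log m}\,\rceil$ further copies of $\mathcal X$.

Set $D^{\mathcal T}=D_{\mathcal Q}+\frac1mD^{1-1/m}$.

Informally, a cell with $n$ data points uses the fraction $1-6/\sqrt n$. The second term of $D^{\mathcal T}$ serves only to ensure definiteness.

**Theorem 5.** *The loss $D^{\mathcal T}$ is exact and convex, and it is definite for Euclidean costs. For all $\mu$ and $\nu$,*
$$|D^{\mathcal T}-L^1|(\mu,\nu)\le\sum_{Q\text{ leaf}}\Delta(Q)\mu(Q)+7\sum_{Q\text{ internal}}\Delta(Q)\min\Big\{\mu(Q),\sqrt{\tfrac{\mu(Q)}m}\Big\}+13\Delta\sqrt{\tfrac{\log m}m}.\tag{5}$$

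*Now let $\mathcal X=[0,1]^d$ and $c=\|x-y\|^p$ with $p\in\{1,2\}$. Let $\mathcal T$ halve the coordinates in turn, down to depth $d\lceil\log_2m\rceil$. Suppose that, for all $j$, $\operatorname{supp}\mu$ meets at most $A2^{jd_*}$ dyadic cubes of side $2^{-j}$, where $d_*>2p$. Then the right side of (5) is at most $C(A,d,d_*,p)\,m^{-p/d_*}$. In particular, for $d>2p$,*
$$\sup_{\mu,\nu}|D^{\mathcal T}(\mu,\nu)-W_p^p(\mu,\nu)|\le C(d,p)\,m^{-p/d}.$$

The sums in (5) have the form of the standard multiscale bounds for empirical transport costs (Fournier and Guillin, 2015; Weed and Bach, 2019). The rule does not need to know $d_*$. The proof is in Appendix D.

**Practical considerations.** The function $y\mapsto H_{\mathcal Q}(X,X'[y])$ is obtained from one optimal assignment and one shortest-path computation. So $D^s$ and $D^\circ$ need a bounded number of assignment problems of size $O(m)$ per step. For the tree in Theorem 5, the size is $O(dm\log m)$.

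## 4. Application to Generative Modeling

Suppose that $c$ is Lipschitz and that $y_j=G_\theta(z_j)$ is Lipschitz in $\theta$, uniformly in $z_j$. Then each of our estimators is Lipschitz in $\theta$. By the theorems of Rademacher and Fubini and by dominated convergence, its gradient is unbiased at almost every $\theta$.

By Theorem 1, any minimizer $\hat\nu$ of $D^\circ(\mu,\cdot)$ over a model class $\mathcal M$ satisfies
$$W_1(\mu,\hat\nu)\le\inf_{\nu\in\mathcal M}W_1(\mu,\nu)+5b_m(\mu)+\Delta/m .$$
For the Euclidean metric, $\hat\nu=\mu$ whenever $\mu\in\mathcal M$.

Convexity gives global convergence at a fixed batch size. Let $D$ be $D^\circ$, $D^{\mathcal T}$, or $D^s$ with $s<1$, and let $\ell$ be its estimator. Starting from $\nu_1$, draw fresh batches with $Y\sim\nu_k^{\otimes m}$, and set
$$f_k(y)=m\,\ell(Y[y]),\qquad d\nu_{k+1}\propto e^{-f_k/(\Delta\sqrt T)}\,d\nu_k,\qquad \bar\nu_T=\frac1T\sum_{k=1}^T\nu_k .$$

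**Corollary 2.** *For every $m\ge2$ and every $\nu$,*
$$\mathbb E\,D(\mu,\bar\nu_T)\le D(\mu,\nu)+\frac{\Delta\big(\mathrm{KL}(\nu\,|\,\nu_1)+9/8\big)}{\sqrt T}.$$
*If the cost is Euclidean and $\nu_1$ has full support, then $\bar\nu_T\to\mu$ weakly, in probability, as $T\to\infty$.*

The proof is in Appendix E.

## 5. Discussion

The tangent correction damages m-OT because a single inserted point can be very expensive. Partial transportation makes that point cheap, and this lets exactness, convexity and accuracy hold together.

Three limitations remain. Optimality at each individual $\mu$ is proved only for metric costs; for $W_2^2$ we match the worst-case rate of m-OT. Definiteness is qualitative, since we give no lower bound on the losses below their approximation error. Finally, the batch problems are solved without entropic regularization, and we have not tested the losses experimentally.

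# Supplement

We use two standard facts about a function $f$ of independent variables (Boucheron et al., 2013).

- *Efron–Stein.* $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ has the $i$-th variable resampled.
- *Bounded differences.* If the $i$-th variable changes $f$ by at most $c_i$, then $\operatorname{Var}f\le\frac14\sum c_i^2$ and $\mathbb P(f-\mathbb Ef\ge u)\le\exp(-2u^2/\sum c_i^2)$.

We also use the following consequence of the Besicovitch differentiation theorem.

**Lemma 1.** *If probability measures $\mu,\nu$ on $\mathbb R^d$ agree on all closed balls centered in $\operatorname{supp}\mu$, then $\nu=\mu$.*

*Proof.* The part of $\nu$ that is absolutely continuous with respect to $\mu$ has density $\lim_{\rho\to0}\nu(B(x,\rho))/\mu(B(x,\rho))=1$. Hence $\nu\ge\mu$, and both have mass one. ∎

## A. Proof of Proposition 1

**An assignment problem.** We extend the dummy-point reduction of Chapel et al. (2020). Take the points of $Y$ as rows and those of $X$ as columns. For each entry $Q$ of the allowance, add one dummy row and one dummy column. Row $y_j$ may take this dummy column at cost $g_Q(y_j)$. The dummy row may take only its own dummy column or a point $x_i\in Q$, in both cases at cost zero. The optimal assignment costs $H_{\mathcal Q}(X,Y)$.

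**A four-point inequality.** Fix $X$ and $Z\in\mathcal X^{m-2}$, and let $h(y,y')=H_{\mathcal Q}(X,(y,y',Z))$. This function is symmetric and continuous.

Take optimal assignments for $(y_1,y_2)$ and for $(y_3,y_4)$, treating these points as four distinct rows. In the symmetric difference these four rows have degree one, and every other vertex has degree zero or two. The path starting at $y_2$ ends at a row, so it has even length and ends at $y_3$ or $y_4$. Exchanging the two assignments along it gives
$$h(y_1,y_2)+h(y_3,y_4)\ge\min\{h(y_1,y_3)+h(y_2,y_4),\ h(y_1,y_4)+h(y_2,y_3)\}.$$
Fix $o\in\mathcal X$ and put $\kappa(y,y')=h(y,y')-h(y,o)-h(y',o)+h(o,o)$. With $y_4=o$, the inequality reads
$$\kappa(y_1,y_2)\ge\min\{\kappa(y_1,y_3),\kappa(y_2,y_3)\}.$$
Taking $y_3=o$ shows that $\kappa\ge0$.

For each $t>0$, the relation $\kappa>t$ is therefore symmetric and transitive. So it is the union of the squares $S\times S$ over a countable family $\mathcal S_t$ of disjoint open sets. For a signed measure $\sigma$ of total mass zero, this gives
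$$\mathcal E_{X,Z}(\sigma):=\iint h\,d\sigma\,d\sigma=\iint\kappa\,d\sigma\,d\sigma=\int_0^\infty\sum_{S\in\mathcal S_t}\sigma(S)^2\,dt\ge0 .$$

**Convexity and exactness.** Along a segment $\nu_t=\nu_0+t\sigma$ of probability measures,
$$\frac{d^2}{dt^2}L_{\mathcal Q}(\mu,\nu_t)=(m-1)\,\mathbb E\,\mathcal E_{X,Z}(\sigma)\ge0,\qquad Z\sim\nu_t^{\otimes(m-2)} .$$
If $\nu_0=\mu$, the first derivative at $t=0$ is $\int\varphi\,d\sigma$. Thus (3) is a convex function minus its tangent at $\mu$.

**Definiteness.** Let $1\le r\le m-1$, suppose that $D^s(\mu,\nu)=0$, and put $\sigma=\nu-\mu$. Then the second derivative above vanishes at $t=1/2$. For m-POT, $\mathcal E_{X,Z}(\sigma)$ is continuous in $(X,Z)$. It therefore vanishes whenever the points of $X$ lie in $\operatorname{supp}\mu$ and those of $Z$ lie in $S=\operatorname{supp}(\mu+\nu)$.

Take $X=(x,\dots,x)$. Let $Z$ consist of $m-r-1$ copies of $x$ and $r-1$ copies of a point of $S$ farthest from $x$. On $S\times S$ we then have $h(y,y')=\min\{c(x,y),c(x,y')\}$, so
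$$\int_0^\infty\sigma\big(c(x,\cdot)>t\big)^2\,dt=0 .$$
By right-continuity in $t$, $\sigma$ vanishes on all closed balls centered at $x$. Lemma 1 gives $\nu=\mu$. ∎

## B. Metric Costs

For a signed measure $\sigma$ of mass zero, let $\|\sigma\|$ be the supremum of $\int f\,d\sigma$ over 1-Lipschitz $f$. By Kantorovich–Rubinstein duality, $W_1(\mu,\nu)=\|\mu-\nu\|$ and $H(X,Y)=m\|P_X-P_Y\|$. We abbreviate $b_m=b_m(\mu)$.

### B.1 Proof of Theorem 1

**The score.** Put $\zeta=\sum_{i=2}^m(\delta_{x_i}-\delta_{x_i'})$. Then
$$a(y)=\tfrac12\|\zeta+\delta_{x_1}-\delta_y\|+\tfrac12\|\zeta-\delta_{x_1}+\delta_y\|-\|\zeta\| .$$
By the triangle inequality, $a$ is 1-Lipschitz and $0\le a(y)\le c(x_1,y)$. Since $\psi$ is 1-Lipschitz, each of the three terms of $m\ell^\circ$ is 1-Lipschitz in $y_j$.

The measure $\zeta$ is independent of $x_1$ and has the same law as $-\zeta$. Hence
$$\mathbb E\,a(y)=\varphi(y)-\mathbb E\|\zeta\|,$$
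where $\varphi$ is the function in (3) for $s=1$.

The sum $\sum_{i=1}^m(\delta_{x_i}-\delta_{x'_i})$ equals $1/(m-1)$ times the total of its $m$ leave-one-out sums. So $\mathbb E\|\zeta\|\ge(m-1)b_m$. Since $\int\varphi\,d\mu=mb_m$, we get
$$\mathbb E\int a\,d\mu\le b_m.\tag{6}$$

**A two-point problem.** For independent $A\sim\mathrm{Bin}(m-1,\alpha)$ and $B\sim\mathrm{Bin}(m,\beta)$, set
$$J(\alpha,\beta)=\tfrac1m\,\mathbb E\,\psi(B-A),\qquad G(\alpha,\beta)=J(\alpha,\beta)-J(\alpha,\alpha).$$
For integers $z$ we have $\psi(z+1)-\psi(z)=\operatorname{sign}z$. Therefore
$$\partial_\beta G=\mathbb E\operatorname{sign}(B'-A),\qquad B'\sim\mathrm{Bin}(m-1,\beta).$$
This is a nondecreasing, nonconstant polynomial in $\beta$, and it vanishes at $\beta=\alpha$ by symmetry. So $G$ is convex in $\beta$, nonnegative, and zero only at $\beta=\alpha$.

Since $|\partial_\beta G|\le1$, we have $G\le|\beta-\alpha|\le(\beta-\alpha)+2\alpha$. Since $z-1\le\psi(z)\le|z|$, we have $J(\alpha,\beta)\ge\beta-\alpha-1/m$ and $J(\alpha,\alpha)\le2\alpha$. Together these give
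$$-2\alpha-\tfrac1m\le G(\alpha,\beta)-(\beta-\alpha)\le2\alpha.\tag{7}$$

**Combining the two.** Let $\alpha_t=\mu(a>t)$ and $\beta_t=\nu(a>t)$. Conditioning on $(X,X')$ gives
$$D^\circ(\mu,\nu)=D^1(\mu,\nu)+\mathbb E\int_0^\Delta G(\alpha_t,\beta_t)\,dt.\tag{8}$$
Both terms are exact and convex, because $\beta_t$ is linear in $\nu$.

We also have $\mathbb E\int_0^\Delta(\beta_t-\alpha_t)\,dt=\int\varphi\,d(\nu-\mu)$. So (8) can be written as
$$D^\circ(\mu,\nu)=L^1(\mu,\nu)-b_m+\mathbb E\int_0^\Delta\big[G(\alpha_t,\beta_t)-(\beta_t-\alpha_t)\big]\,dt .$$
By (6) and (7), the last term lies in $[-2b_m-\Delta/m,\ 2b_m]$. The error bounds now follow from (1).

**Definiteness.** If $D^\circ(\mu,\nu)=0$, then (8) shows that $a$ has the same law under $\mu$ and under $\nu$, for almost every $(X,X')$. The function $a$ depends continuously on $(X,X')$ in the uniform norm. So the two laws agree for all batches in $\operatorname{supp}\mu$. Taking $X'=X$ gives $a=c(x_1,\cdot)$, and Lemma 1 applies. ∎

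### B.2 Proof of Theorem 2

Let $F(\nu)=\int h\,d\nu^{\otimes m}$, and let $\varepsilon$ be the supremum in the statement. Symmetrizing $h$ preserves $F$ and the Lipschitz bound, so we assume that $h$ is symmetric.

Put $w_k=\mathbb E\,W_1(P_Z,\mu)$ for $Z\sim\mu^{\otimes k}$. Jensen's inequality shows that $kw_k$ is nondecreasing, and the triangle inequality gives $b_m\le2w_m$.

Take $Z\sim\mu^{\otimes m}$ and $0<t\le1/2$, and consider the random model
$$\nu=(1-t)\mu+tP_Z .$$
Then $\mathbb E\,W_1(\mu,\nu)=tw_m$. We show that $F$ responds only to second order in $t$.

**The law of a batch.** Each point of a batch from $\nu$ is either a fresh draw from $\mu$, with probability $1-t$, or a uniformly chosen entry of $Z$. Group together the positions that chose the same index of $Z$, and let each fresh position form its own block. Conditionally on this partition and on the set of fresh positions, the blocks carry i.i.d. values from $\mu$. If all blocks are singletons, the mean of $h$ is $F(\mu)$. Let $u$ be the number of fresh positions.

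**Splitting a block.** Consider a block of size $k\ge2$ with value $v_0$, and let $v_1,\dots,v_u$ be the fresh values. Let $f(z)$ be the value of $h$ on the batch made of $v_0,\dots,v_u$, of $k-1$ copies of $z$, and of the other blocks. Then $f$ is $(k-1)K/m$-Lipschitz, and it depends symmetrically on $v_0,\dots,v_u$. By exchangeability, the current mean of $h$ is
$$\mathbb E f(v_0)=\mathbb E\,\frac1{u+1}\sum_{i=0}^uf(v_i).$$
If we split the block into a singleton and a block of size $k-1$, the mean becomes $\mathbb E\int f\,d\mu$. The two means differ by at most $(k-1)Kw_{u+1}/m$.

Splitting the block completely thus changes the mean by at most $\binom k2Kw_{u+1}/m$. In total, each pair of positions that share a block contributes at most $Kw_{u+1}/m$.

**Averaging.** A given pair of positions shares a block with probability $t^2/m$. Conditionally on this event, $u\sim\mathrm{Bin}(m-2,1-t)$, and
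$$\mathbb E\,w_{u+1}\le mw_m\,\mathbb E\frac1{u+1}\le\frac{mw_m}{(m-1)(1-t)} .$$
Therefore
$$|\mathbb EF(\nu)-F(\mu)|\le\frac Km\binom m2\frac{t^2}m\cdot\frac{mw_m}{(m-1)(1-t)}\le Kt^2w_m .$$
It follows that $tw_m\le2\varepsilon+Kt^2w_m$. The choice $t=1/(2K)$ gives $\varepsilon\ge w_m/(8K)\ge b_m/(16K)$. ∎

## C. The Fraction of Masses

Write $\gamma_k=\gamma_k(X,X')$. Let $\gamma'_k$ be the same quantity after one point $v$ of either batch is deleted.

**Lemma 2.** *For $1\le k\le m-1$,*
$$\gamma_k-\gamma_{k-1}\le\gamma'_k-\gamma'_{k-1}\le\gamma_{k+1}-\gamma_k .$$

*Proof.* This is a classical exchange argument. Take optimal matchings for $\gamma_{k-1}$ and $\gamma'_k$. Their symmetric difference contains a path with one more edge of the second matching. The second matching covers all vertices of this path, so the path avoids $v$. Exchanging along it gives $\gamma_k+\gamma'_{k-1}\le\gamma_{k-1}+\gamma'_k$.

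For $\gamma'_{k-1}$ and $\gamma_{k+1}$, there are two disjoint paths with one more edge of the larger matching. One of them avoids $v$. Exchanging along it gives $\gamma'_k+\gamma_k\le\gamma'_{k-1}+\gamma_{k+1}$. ∎

In particular, $\Delta(\operatorname{supp}\mu)\ge\lambda_1\ge\dots\ge\lambda_m\ge0$. In the rest of this appendix, $k=m-r$.

### C.1 Proof of Theorem 3

(a) We have $0\le L^1-L^s\le(1-s)\Delta$. Since $\gamma_k\le k\lambda_r$, we also have $L^s(\mu,\mu)\le\Lambda_r$.

With $v=x'_1$, every $y$ satisfies $\gamma'_{k-1}\le\gamma_k(X,X'[y])\le\gamma'_k$. By Lemma 2, $\sup\varphi-\inf\varphi\le\Lambda_r$. Inserting these bounds in (3) proves the first claim. The second follows from $r\lambda_r\le\lambda_1+\dots+\lambda_r\le\gamma_m$.

(b) Give the pair $(i,j)$ the weight $\lambda_r-c(x_i,x'_j)$. The sequence $(\gamma_l)$ is convex, so the largest weight of a matching is $k\lambda_r-\gamma_k$. By linear programming duality, there are $f_i,f'_j\ge0$ with
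$$f_i+f'_j\ge\lambda_r-c(x_i,x'_j),\qquad\sum_if_i+\sum_jf'_j=k\lambda_r-\gamma_k .$$
Replace $x'_j$ by $z$. Since $c(x_i,z)\ge\lambda_r$, the dual solution remains feasible when $f'_j$ is set to zero. By weak duality, $\gamma_k$ increases by at least $f'_j$. In the same way, replacing $x_i$ by $z$ increases it by at least $f_i$.

By symmetry, these $2m$ increases all have mean $\varphi(z)-\int\varphi\,d\mu$. Hence
$$\varphi(z)-\int\varphi\,d\mu\ge\tfrac s2\Lambda_r-\tfrac12L^s(\mu,\mu).$$
Moreover, $\mathrm{OT}(\mu,\delta_z)=L^1(\mu,\delta_z)\ge L^s(\mu,\delta_z)+(1-s)\Delta'$. By (3),
$$\mathrm{OT}(\mu,\delta_z)-D^s(\mu,\delta_z)\ge(1-s)\Delta'+\tfrac s2\Lambda_r .$$
The claim follows because $\Lambda_r\le\Delta'$. ∎

### C.2 Proof of Theorem 4

**Breaking ties.** Give each of the $2m$ points an independent uniform mark in $[0,\eta]$. Add the marks of its two endpoints to the cost of each pair. Almost surely, all optimal $k$-matchings then leave the same points unmatched.

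Let $\xi_Q$ be the number of unmatched points of $X$ in $Q$, minus the number of unmatched points of $X'$ in $Q$. Exchanging the two marked batches shows that $\mathbb E\xi_Q=0$.

**Stability.** Resample one marked point $v$. Let $M$ and $\tilde M$ be optimal $k$-matchings before and after. The points whose matched status changes are the endpoints of the paths in $M\triangle\tilde M$. Define the balance of a path as its number of $\tilde M$-edges minus its number of $M$-edges. The balances lie in $\{-1,0,1\}$ and sum to zero.

No nonempty set of paths avoiding $v$ can have total balance zero. Otherwise, exchanging $M$ and $\tilde M$ along these paths would preserve both sizes and the sum of the two costs. Both matchings would remain optimal, contradicting the uniqueness of the unmatched set.

So all paths avoiding $v$ have the same nonzero balance. At most one path contains $v$, hence at most one path avoids it, and at most four points change status. If $v$ is unmatched in both instances, there is no path at all, and only the position of $v$ changes. In every case the vector $\xi$ changes by at most $4$ in $\ell^1$, hence also in $\ell^2$. Summing the Efron–Stein inequality over the cells gives
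$$\mathbb E\sum_Q\xi_Q^2\le\tfrac12\cdot2m\cdot16=16m .$$

**Conclusion.** Suppose that no cell contains unmatched points of both batches. Then $\sum_Q|\xi_Q|=2r$, so $\sum_Q\xi_Q^2\ge4r^2/N$. By Markov's inequality, this has probability at most $4mN/r^2$.

Otherwise a pair of cost at most $t$ can be added to the matching, which gives $\lambda_r\le t+2m\eta$. Letting $\eta\to0$ proves the probability bound.

Finally, deleting a pair from an optimal $k$-matching shows that its cost is at most $\gamma_k-\gamma_{k-1}\le\lambda_r$. Every optimal partial plan is a mixture of optimal $k$-matchings, which proves the last claim. ∎

### C.3 Proof of Corollary 1

Let $s=1$. The error is at most $2\Delta$, because $0\le D^1\le2\Delta$. It is at least $\Delta$, because $L^1(\delta_0,\cdot)$ is linear and so $D^1(\delta_0,\cdot)\equiv0$. From now on $r\ge1$.

**Upper bound.** For $t\le\Delta$, the cube splits into at most $Ct^{-d/p}$ cells with $\Delta(Q)\le t$. Since $d>p$, Theorem 4 gives
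$$\Lambda_r\le\int_0^\Delta\min\Big\{1,\frac{4Ct^{-d/p}}{m(1-s)^2}\Big\}\,dt\le C'\min\big\{1,(m(1-s)^2)^{-p/d}\big\}.$$
Combine this with Theorem 3(a) and (2).

**Lower bound.** Theorem 3(b) applies to every $\mu$ on $[0,\frac12]^d$, with $z=(1,\dots,1)$ and $\Delta'=2^{-p}\Delta$. It gives the term $1-s$, and this suffices when $r>m/8$.

For $r\le m/8$, put $n=\max\{2,\lceil64r^2/m\rceil\}\le m$. Let $\mu$ be uniform on $n$ points of $[0,\frac12]^d$ whose mutual distances are at least $\rho\asymp n^{-1/d}$. Let $\xi_i$ be the difference between the counts of $X$ and $X'$ at the $i$-th point, and let $S=\frac12\sum_i|\xi_i|$.

Each $\xi_i$ is a sum of independent centered variables with values in $\{-1,0,1\}$. Its variance $v$ satisfies $1\le m/n\le v\le2m/n$, and $\mathbb E\xi_i^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|\xi_i|\ge\sqrt v/2$. Hence
$$\mathbb ES\ge\tfrac14\sqrt{mn}\ge2r,\qquad\mathbb ES^2\le\tfrac12mn,\qquad\mathbb P(S\ge r)\ge\frac{(\mathbb ES-r)^2}{\mathbb ES^2}\ge\frac1{32}.$$
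If $S\ge r$, a matching has at most $m-S\le k$ pairs of zero cost. An optimal $(k+1)$-matching then contains a pair of cost at least $\rho^p$, and deleting it shows that $\lambda_r\ge\rho^p$. Thus $\Lambda_r\ge\rho^p/32$, which has the required order. ∎

### C.4 Proof of Proposition 2

Since $\lambda_m\le\Delta$, we have $R\le m$. Suppose that $(\tilde\lambda_r)$ comes from batches that differ from $(X,X')$ in one point. Lemma 2 gives $\tilde\lambda_{r+1}\le\lambda_r$, and the same holds with the roles exchanged. So one point changes $R$ by at most one. With $u=\sqrt{m\log m}\ge1$, each of the events $R>\mathbb ER+u$ and $R<\mathbb ER-u$ has probability at most $1/m$.

On the event $R\le r$ we have $\lambda_r\le\lambda_R\le\Delta R/m$. Hence $\Lambda_r\le\Delta(\mathbb ER+1)/m$ for each fixed $r\ge\mathbb ER+u$.

Assume that $|R-\mathbb ER|\le u$. There are two cases.

- If $R+\lceil2u\rceil\le m-1$, then $\mathbb ER+u\le\hat r\le\mathbb ER+3u+1$.
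- Otherwise $m\le\mathbb ER+3u+1$, and we use $e(\hat r)\le2\Delta$.

In both cases, $e(\hat r)\le\Delta(2\,\mathbb ER+8u)/m$.

For every $r\ge1$, monotonicity gives $R\le\max\{r,\lceil m\lambda_r/\Delta\rceil\}\le r+m\lambda_r/\Delta$. Hence $\Delta\,\mathbb ER/m\le e(r)$, which completes the proof. ∎

## D. Proof of Theorem 5

Exactness, convexity and definiteness follow from Proposition 1. The main step is the next lemma. Individual cells do exhaust their allowance, so a union bound over the cells would lose a logarithm. We show instead that their ancestors absorb the overflow.

**Lemma 3.** *With probability at least $1-1/m$, $H_{\mathcal Q}(X,X'[y])=0$ for all $y\in\mathcal X$.*

*Proof.* Match $X$ with $X'$ from the leaves upward. In each cell, form as many free pairs among the remaining points as its entries permit. Keep the further copies of $\mathcal X$ in reserve.

Let $n_Q$ be the number of points of both batches in $Q$, and let $\xi_Q=2N_Q-n_Q$. Let $U_Q$ be the number of points of $Q$ that remain unmatched after $Q$ is processed. At a leaf, $U_Q=|\xi_Q|$. At a cell with children $Q_1,Q_2$,
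$$U_Q=\max\big\{|\xi_Q|,\ U_{Q_1}+U_{Q_2}-2\lceil6\sqrt{N_Q}\,\rceil\big\}.$$

*A majorant.* Define $V_Q=2|\xi_Q|$ at the leaves. At internal cells, define
$$V_Q=\max\big\{2|\xi_Q|,\ S_Q-6\sqrt{n_Q}\big\},\qquad S_Q=V_{Q_1}+V_{Q_2}.$$
Then $U_Q\le V_Q$, by induction. Indeed, if $N_Q\ge n_Q/4$, then $12\sqrt{N_Q}\ge6\sqrt{n_Q}$. If $N_Q<n_Q/4$, then $U_Q\le n_Q\le2|\xi_Q|$.

*Random swaps.* Swap $x_i$ with $x'_i$ with probability $1/2$, independently for each $i$. This preserves the law of the batches. Condition on the points before the swaps, so that every $n_Q$ is fixed.

Let $e_i(Q)\in\{0,1,2\}$ count the points of the $i$-th pair that lie in $Q$. The $i$-th swap changes $\xi_Q$ by at most $2e_i(Q)$. By induction, it changes $V_Q$ and $S_Q$ by at most $4e_i(Q)$. Since $\sum_ie_i(Q)=n_Q$, we get $\operatorname{Var}S_Q\le8n_Q$. Also, $\xi_Q$ is a sum of at most $n_Q$ independent signs, so $\mathbb E|\xi_Q|\le\sqrt{n_Q}$.

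We claim that $\mathbb EV_Q\le4\sqrt{n_Q}$. This is clear at the leaves. If it holds for both children of $Q$, then $\mathbb ES_Q\le4\sqrt{2n_Q}\le6\sqrt{n_Q}$. Therefore
$$\mathbb EV_Q\le2\,\mathbb E|\xi_Q|+\mathbb E(S_Q-\mathbb ES_Q)_+\le2\sqrt{n_Q}+\tfrac12\sqrt{8n_Q}\le4\sqrt{n_Q}.$$

*The root.* We have $\mathbb EV_{\mathcal X}\le6\sqrt m$, and each of the $m$ swaps changes $V_{\mathcal X}$ by at most $8$. So with probability at least $1-1/m$,
$$V_{\mathcal X}\le6\sqrt m+6\sqrt{m\log m}.$$
The number of pairs still to be formed is then at most $3\sqrt m+3\sqrt{m\log m}\le8\sqrt{m\log m}-1$. The reserve makes them all free and leaves one copy of $\mathcal X$ unused. When $x'_1$ is replaced by $y$, we use this copy for the pair containing $y$. ∎

**Proof of (5).** We always have $0\le H_{\mathcal Q}\le m\Delta$, and changing one model point changes $H_{\mathcal Q}$ by at most $\Delta$. Lemma 3 therefore gives
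$$L_{\mathcal Q}(\mu,\mu)\le\Delta/m,\qquad\sup\varphi-\inf\varphi\le\Delta/m .$$
Since $0\le D^{1-1/m}\le2\Delta$, it follows that $|D^{\mathcal T}-L_{\mathcal Q}|\le4\Delta/m$.

Each entry $Q$ of the allowance saves at most $\Delta(Q)$, so
$$0\le L^1-L_{\mathcal Q}\le\frac1m\,\mathbb E\sum_{Q\in\mathcal Q}\Delta(Q).$$
We have $\lceil6\sqrt{N_Q}\,\rceil\le7\sqrt{N_Q}$ and $\mathbb E\sqrt{N_Q}\le\min\{m\mu(Q),\sqrt{m\mu(Q)}\}$. This gives the two sums in (5). The remaining terms add up to at most
$$8\Delta\sqrt{\tfrac{\log m}m}+\tfrac{5\Delta}m\le13\Delta\sqrt{\tfrac{\log m}m}.$$

**The cube.** The leaves contribute at most $\Delta m^{-p}$. At each of the depths $jd,\dots,jd+d-1$, the cells satisfy $\Delta(Q)\le2^{-jp}\Delta$, and at most $A2^{(j+1)d_*}$ of them have positive mass. By the Cauchy–Schwarz inequality, the internal cells contribute at most
$$7d\Delta\sum_{j\ge0}2^{-jp}\min\Big\{1,\sqrt{A2^{(j+1)d_*}/m}\Big\}.$$
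Split the sum where $2^{jd_*}=m$. Since $d_*>2p$, both parts are $O(m^{-p/d_*})$, and so is $\sqrt{\log m/m}$. The last statement of the theorem follows by taking $d_*=d$ and $A=1$ and using (2). ∎

## E. Proof of Corollary 2

This is the standard analysis of exponential weights. Each of the three estimators is symmetric in $Y$, and changes by at most $3\Delta/m$ when one $y_j$ changes. So $f_k$ has oscillation at most $3\Delta$. With $\eta=1/(\Delta\sqrt T)$, Hoeffding's lemma gives
$$\log\int e^{-\eta f_k}\,d\nu_k\le-\eta\int f_k\,d\nu_k+\tfrac98\eta^2\Delta^2 .$$
The left sides sum to $\log\int e^{-\eta\sum_kf_k}\,d\nu_1$. By the Gibbs variational inequality, this is at least $-\eta\sum_k\int f_k\,d\nu-\mathrm{KL}(\nu\,|\,\nu_1)$. Hence
$$\sum_{k=1}^T\int f_k\,d(\nu_k-\nu)\le\Delta\sqrt T\,\big(\mathrm{KL}(\nu\,|\,\nu_1)+\tfrac98\big).$$
Given $\nu_k$, the mean of $f_k$ is a first variation of $D(\mu,\cdot)$ at $\nu_k$. By convexity, the $k$-th summand has conditional mean at least $D(\mu,\nu_k)-D(\mu,\nu)$. Jensen's inequality proves the first claim.

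If $\nu_1$ has full support, then $\mu$ is a weak limit of measures with bounded density with respect to $\nu_1$. The function $D(\mu,\cdot)$ is weakly continuous, so $\mathbb E\,D(\mu,\bar\nu_T)\to0$. By definiteness and compactness, $D(\mu,\cdot)$ is bounded away from zero outside each weak neighborhood of $\mu$. Markov's inequality completes the proof. ∎
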